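# Absolute Stability and Self-sustained Oscillations of Mean-field Particle Swarm Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** The parameters of Particle Swarm Optimization (PSO) are usually chosen by a stability test in which the attractor of the swarm is frozen. We determine what this test guarantees when the attractor responds to the swarm, for the time-discrete mean-field model with a noise floor of Borghi, Huang and Kim. With purely additive noise, boundedness and convergence hold for every objective on exactly one half of the Schur triangle. On the other half the swarm can explode. Any multiplicative noise below the mean-square threshold restores boundedness on the whole triangle. It also destroys the guarantee of convergence on the whole triangle: for every stable choice of parameters, some smooth objective has a non-constant periodic solution. This covers first-order consensus-based optimization, with or without a floor. The oscillation is sustained by the power-law tail of the swarm, and we construct it by convex duality and Landau's theorem on Mellin transforms.

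**Keywords:** Particle swarm optimization, absolute stability, mean-field dynamics, periodic solutions, heavy tails

## 1 Introduction

We ask whether a particle swarm whose parameters pass the classical stability test has to stay bounded and come to rest. Particle Swarm Optimization (PSO) [17] searches for the minimizer $x^\star$ of an objective $\mathcal E:\mathbb R^d\to\mathbb R$ by accelerating particles towards the best point known to the swarm. Borghi, Huang and Kim [4] study a memoryless version in which that point is replaced by the consensus point

$$x^\alpha[\rho]=\frac{\int x\,w\,d\rho}{\int w\,d\rho},\qquad w=e^{-\alpha\mathcal E},\quad \alpha>0 .$$

Its mean-field limit is

$$\begin{cases}X_{n+1}=X_n+V_{n+1},\\ V_{n+1}=(1-\gamma)V_n+\lambda(m_n-X_n)+(\delta+\sigma|m_n-X_n|)\,\xi_n,\\ m_n=x^\alpha[\rho_n],\qquad \rho_n=\mathrm{Law}(X_n),\end{cases}\tag{1.1}$$

where the $\xi_n$ are independent standard Gaussian vectors. In [4] the noise floor is $\delta=\sigma\sigma_0$. We keep $\delta$ separate, so that purely additive noise, $\sigma=0$, is included. For $\gamma=1$, (1.1) is time-discrete Consensus-Based Optimization (CBO) [21]. Unless stated otherwise, $\delta>0$.

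The stagnation test freezes $m_n$. By Lemma 1 below, the second moments then stay bounded exactly when

$$(\gamma,\lambda)\in\mathcal T:=\{0<\gamma<2,\ 0<\lambda<4-2\gamma\}\quad\text{and}\quad d\sigma^2<\frac{\gamma\lambda(4-2\gamma-\lambda)}{2-\gamma}.\tag{S}$$

The set $\mathcal T$ is the Schur triangle of [4]. Condition (S) involves neither $\mathcal E$ nor $\alpha$, so one may ask which of its conclusions hold for *all* objectives once $m_n$ is free to move. In control theory this is called absolute stability.

Call an objective *admissible* if it satisfies the assumptions of [4], restated as Assumption 1. Call a solution *bounded* if its second moments are bounded in time. For fixed $(\gamma,\lambda,\sigma,\delta,\alpha)$ we consider two properties.

- **(B)** For every admissible objective, every solution with compactly supported initial law is bounded.
- **(C)** For every admissible objective, every bounded solution converges in the Wasserstein distance $W_2$.

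### 1.1 Literature review

Stability regions for a frozen attractor are computed in [8, 22]. Absolute stability methods appear in [15], where the uncertain element is the random gain and the attractor is still fixed. In [7] the attractors may move, but their moments are assumed to converge.

Mean-field results allow for feedback, under hypotheses that tie the parameters to the objective. The error bound of [4] needs $x^\star\in\operatorname{supp}\rho_0$, a sufficient small-noise condition, and a value $\alpha\gtrsim\sigma_0^{-2}$ chosen after $\mathcal E$ and the initial law. For first-order dynamics with additive noise, long-time convergence at large $\alpha$ is proved in [2, 10]. Without a floor, consensus formation in continuous time is proved for well-prepared data in [6], and for $\sigma^2$ small compared with $e^{-\alpha\operatorname{osc}\mathcal E}$ in [14]. To our knowledge, neither a periodic nor an exploding solution has been exhibited for such models with stable parameters.

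We borrow from two other areas. For $\sigma=0$ the swarm is asymptotically Gaussian, a fact also used in [2, 10], and the classical mean-shift identity turns the motion of its mean into a heavy-ball iteration. Our energy is the one of Zavriev and Kostyuk [24], combined with a standard Łojasiewicz argument [1]. Cycles and growing trajectories of the heavy-ball method on convex functions are studied in [19, 12, 20]. The cycle in Proposition 3 has the shape of a roots-of-unity cycle [12] projected on a line [11].

For $\sigma>0$, power-law tails are to be expected from Kesten's theory [18], and they were observed for stagnating PSO in [3]. Transfer operators on homogeneous functions [18, 13] and the use of Landau's theorem for tail constants [5] come from that theory. Here we apply them to a periodically forced recursion in order to design an objective.

### 1.2 Our contribution

We decide (B) and (C) for all parameters and in every dimension. If (S) fails, no solution is bounded. If (S) holds, the answer is as follows (Theorem 3).

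| Noise | Parameters | (B) | (C) |
|---|---|---|---|
| $\sigma=0$ | $\lambda\le2\gamma$ | holds | holds |
| $\sigma=0$ | $\lambda>2\gamma$ | fails | fails |
| $\sigma>0$ | all | holds | fails |

The line $\lambda=2\gamma$ cuts $\mathcal T$ into two parts of equal area. The analysis has three steps.

- **A sharp threshold for additive noise.** The mean trails a slowly moving attractor by $\gamma/\lambda$ steps. If this lag is less than half a step, the swarm can climb from well to well and escape exponentially fast (Proposition 2). It can also oscillate for an open set of initial laws, and this persists for small $\sigma>0$ (Proposition 3).

- **Stabilization by multiplicative noise.** For $\sigma>0$ the density near $x^\star$ is at least polynomially small in $\delta$, whereas the bound in [4] is exponentially small in $\sigma_0^{-2}$. This gives (B). It also gives a long-time error bound under the sharp condition (S), for every initial law, with $\alpha$ independent of that law and only logarithmic in the floor (Theorem 1).

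- **Periodic solutions for all stable parameters.** Our main result is Theorem 2. For every $\sigma>0$ satisfying (S), however small, and every $\delta\ge0$, there is a smooth admissible objective for which (1.1) has a non-constant periodic solution.

In the negative results the objective is chosen after $\alpha$, so they are consistent with [4]. All statements concern the mean-field system. We do not claim that the solutions of Theorem 2 are attracting.

## 2 Contractivity for a prescribed attractor

We first collect the estimates that hold whatever the attractor does.

**Assumption 1.** There are $c,C>0$ and $\nu\in(0,1]$ such that:

1. $\min\mathcal E=\mathcal E(x^\star)=0$ and $|x-x^\star|\le C(\mathcal E(x)^\nu+\mathcal E(x))$;
2. $|\mathcal E(x)-\mathcal E(y)|\le C(1+|x|+|y|)|x-y|$ and $\mathcal E(x)\ge c|x|^2-C$.

It follows that $\mathcal E\le C(1+|x|^2)$, and that $w$ and $xw$ are bounded and Lipschitz. If $X_n$ solves (1.1) for $(\delta,\mathcal E)$, then $tX_n$ solves it for $(t\delta,\mathcal E(\cdot/t))$. We call this *scaling*.

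Initial laws have finite second moments, and $\|\cdot\|$ is the $L^2$ norm of a random vector. Set

$$\omega=1-\gamma,\qquad a=1+\omega-\lambda,\qquad X_{-1}=X_0-V_0,\qquad S_n=\delta+\sigma|X_n-m_n| .$$

Let $f_n$ be the law of $Z_n=(X_n,X_{n-1})$. Then $X_{n+1}=aX_n-\omega X_{n-1}+\lambda m_n+S_n\xi_n$. With $h_0=0$, $h_1=1$ and $h_{k+1}=ah_k-\omega h_{k-1}$, this gives

$$X_n=h_{n+1}X_0-\omega h_nX_{-1}+\sum_{k=1}^nh_k\,(\lambda m_{n-k}+S_{n-k}\xi_{n-k}).\tag{2.1}$$

Let $H=\sum h_k^2$. Outside $\mathcal T$, the polynomial $z^2-az+\omega$ has a root of modulus at least one, and $H=\infty$. Inside $\mathcal T$, $h_k$ decays geometrically. With $H_1=\sum h_kh_{k+1}$, the recursion gives $(1+\omega)H_1=aH$ and $H-1=(a^2+\omega^2)H-2a\omega H_1$. Hence

$$H=\frac{2-\gamma}{\gamma\lambda(4-2\gamma-\lambda)},$$

and (S) says that $H<\infty$ and $d\sigma^2H<1$.

**Lemma 1.** *(1) If (S) fails, then $\operatorname{Var}X_n\to\infty$ for every deterministic sequence $(m_n)$.*

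*(2) If (S) holds, there are $C>0$ and $q\in(0,1)$ such that $|h_k|\le Cq^k$ and the following holds. Let*

$$D_{n+1}=aD_n-\omega D_{n-1}+u_n+s_n\xi_n,\qquad |s_n|\le\sigma|D_n|+t_n,$$

*with $u_n,t_n$ deterministic and $s_n$ determined by the past of $\xi_n$. Then*

$$\|(D_n,D_{n-1})\|^2\le Cq^n\|(D_0,D_{-1})\|^2+C\sum_{k<n}q^{n-k}(|u_k|^2+t_k^2).$$

The proof is in Appendix A. Part (2) applies both to a solution and to the difference of two solutions driven by the same noise.

**Lemma 2.** *Let $\tilde\rho=w\rho/\int w\,d\rho$. Then*

$$\int\mathcal E\,d\tilde\rho\le-\frac1\alpha\log\int w\,d\rho\le\int\mathcal E\,d\rho .$$

*In particular, $|x^\alpha[\rho]|^2\le\int|x|^2d\tilde\rho\le C(1+\int|x|^2d\rho)$, with $C$ independent of $\alpha$.*

*Proof.* The first inequality says that the relative entropy of $\tilde\rho$ with respect to $\rho$ is nonnegative. The second is Jensen's inequality. The last claim follows from the quadratic bounds on $\mathcal E$. ∎

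## 3 Additive noise: half of the Schur triangle

In this section $(\gamma,\lambda)\in\mathcal T$ and $\Sigma=\delta^2H$. The mean $\mu_n=\mathbf EX_n$ and its increment $v_n=\mu_n-\mu_{n-1}$ satisfy

$$v_{n+1}=\omega v_n+\lambda(m_n-\mu_n).\tag{3.1}$$

### 3.1 Energy decay for $\lambda\le2\gamma$

**Proposition 1.** *If $\sigma=0$ and $\lambda\le2\gamma$, then (B) and (C) hold.*

*Proof.* By (2.1), $X_n=\mu_n+U_n+G_n$. Here $U_n$ is a linear function of $Z_0-\mathbf EZ_0$ with coefficients $O(q^n)$, and $G_n\sim\mathcal N(0,\Sigma_nI)$ is independent of it. For $n\ge1$ we have $\delta^2\le\Sigma_n\le\Sigma$ and $\Sigma-\Sigma_n=O(q^n)$.

**Step 1: The smoothed objective.** For $s\in[\delta^2,\Sigma]$ let $F_s(\mu)=-s\log\mathbf Ew(\mu+\sqrt s\,\xi)$, and put $F=F_\Sigma$. With $\rho=\mathcal N(\mu,sI)$, differentiation gives

$$\nabla F_s=\mu-x^\alpha[\rho],\qquad\nabla^2F_s=I-\frac{\operatorname{Cov}\tilde\rho}{s}\prec I,\qquad\partial_sF_s=\frac{F_s}s+\frac d2-\int\frac{|x-\mu|^2}{2s}\,d\tilde\rho .$$

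By Lemma 2, $F_s$, $|\nabla F_s|^2$ and $|\partial_sF_s|$ are $O(1+|\mu|^2)$. Moreover $F$ is real analytic, $F\ge0$, and $F\ge c|\mu|^2-C$.

Suppose that $v_{n+1}=\omega v_n-\lambda\nabla\Phi(\mu_n)+\epsilon_n$, with $\nabla^2\Phi\preceq\ell I$ on $[\mu_n,\mu_{n+1}]$. The inequalities of Taylor and Young give

$$\lambda\Phi(\mu_{n+1})+\tfrac{|\omega|}2|v_{n+1}|^2\le\lambda\Phi(\mu_n)+\tfrac{|\omega|}2|v_n|^2-\Big(1-|\omega|-\tfrac{\lambda\ell}2\Big)|v_{n+1}|^2+|\epsilon_n||v_{n+1}|.\tag{3.2}$$

Our hypotheses imply $\lambda\le2(1-|\omega|)$. Put $L_n=\lambda F(\mu_n)+\frac{|\omega|}2|v_n|^2$.

**Step 2: Boundedness.** Let $f_0$ have compact support, so that $|U_n|\le Cq^n$. Define $\Phi_n(\mu)=-\Sigma_n\log\mathbf Ew(\mu+U_n+G_n)$. As in Step 1, $\nabla^2\Phi_n\preceq I$. Gaussian integration by parts gives

$$-\nabla\Phi_n(\mu_n)=\frac{\mathbf E[G_nw(X_n)]}{\mathbf Ew(X_n)}=m_n-\mu_n+O(q^n).$$

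The value $\Phi_n(\mu)$ lies between the extrema of $F_{\Sigma_n}$ on $B(\mu,Cq^n)$, so $|\Phi_n-F|\le Cq^n(1+|\mu|^2)$. Now (3.2), with $\Phi=\Phi_n$ and $\ell=1$, yields

$$L_{n+1}\le L_n+Cq^n(1+L_n+L_{n+1}).$$

Hence $L_n$ is bounded, and so is $\mu_n$. This is (B).

**Step 3: Convergence.** Take any bounded solution. Since $W_2(\rho_n,\mathcal N(\mu_n,\Sigma I))=O(q^n)$ and $w,xw$ are Lipschitz, $m_n=\mu_n-\nabla F(\mu_n)+O(q^n)$. On a ball containing all $\mu_n$ we have $\nabla^2F\preceq\ell I$ with $\ell<1$. Thus (3.2) gives $L_{n+1}\le L_n-2c|v_{n+1}|^2+Cq^{2n}$.

Put $\hat L_n=L_n+c|v_n|^2+C'q^{2n}$ with $C'$ large, and $r_n=|v_n|+|v_{n+1}|+q^n$. Then

$$\hat L_n-\hat L_{n+1}\ge c'r_n^2,\qquad|\nabla F(\mu_n)|\le Cr_n .$$

So $r_n\to0$, the sequence $\hat L_n$ decreases to a limit $\lambda F_\infty$, and $F=F_\infty$ on the compact limit set of $(\mu_n)$.

By the Łojasiewicz inequality for analytic functions, $|F-F_\infty|^\vartheta\le C|\nabla F|$ near that set, for some $\vartheta\in[\frac12,1)$. Therefore $l_n=\hat L_n-\lambda F_\infty$ satisfies $l_n^\vartheta\le Cr_n$ for large $n$. By concavity,

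$$l_n^{1-\vartheta}-l_{n+1}^{1-\vartheta}\ge(1-\vartheta)\,l_n^{-\vartheta}c'r_n^2\ge c''r_n .$$

Hence $\sum|v_n|<\infty$ and $\mu_n$ converges. By (2.1) the centered law converges in $W_2$ as well, which proves (C). ∎

### 3.2 Explosion and oscillation for $\lambda>2\gamma$

For the input $m_n=r^n$, equation (3.1) has the solution $\mu_n=\zeta(r)r^n$, where

$$\zeta(r)=\frac{\lambda}{r-a+\omega/r},\qquad\zeta(1)=1,\qquad\zeta'(1)=-\frac\gamma\lambda.\tag{3.3}$$

We place narrow wells along a desired path of $m_n$ and check that the swarm selects the right well at each step. The selection rests on the following lemma, proved in Appendix A.

**Lemma 3.** *Let $P_0,P_1\ge0$ be continuous. Let $y^\circ$ be an isolated point of $\{P_1=0\}$ and the unique minimizer of $|y-u^\circ|^2+P_0(y)$ on that set. Then there is $\tau\in(0,1)$ such that the following holds for every $\varepsilon>0$, all large $B$, and all $t\ge t_*(\varepsilon,B)$. If $|u-u^\circ|\le\tau$, $0\le\chi\le1$, and $\chi\ge\frac12$ on $B(y^\circ,1)$, then the probability density proportional to*

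$$\chi(y)\exp\Big(-\frac{t^2}{2\Sigma}\big(|y-u|^2+P_0(y)+BP_1(y)\big)\Big)$$

*has its mean within $\varepsilon$ of $y^\circ$.*

Given $\tau$, we always take $\varepsilon<\frac18$ with $2\varepsilon\lambda\sum|h_k|\le\tau$. We write $(\Gamma_n)$ for the stationary Gaussian solution of $\Gamma_{n+1}=a\Gamma_n-\omega\Gamma_{n-1}+\delta\xi_n$, and $\bar\Gamma=(\Gamma_0,\Gamma_{-1})$.

**Proposition 2 (Explosion).** *Let $\sigma=0$ and $\lambda>2\gamma$. There are an admissible objective, a compactly supported initial law and $r>1$ such that $\|X_n\|\ge cr^n$ for all large $n$.*

*Proof.* **Step 1: The objective.** Since $-\frac12<\zeta'(1)<0$, we can fix $r\in(1,1/q)$ and $c_0>0$ such that $\zeta=\zeta(r)<1$ and

$$\frac{1+1/r}2<\frac{\zeta}{1+c_0}<1 .\tag{3.4}$$

Let $P_0(x)=c_0|x|^2$ and $P_1(x)=x_1^2\sin^2(\pi\log_r|x_1|)+x_2^2+\dots+x_d^2$. Define

$$\mathcal E=\frac{P_0+BP_1}{2\alpha\Sigma}.$$

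This objective is admissible, and $\mathcal E(rx)=r^2\mathcal E(x)$. The zeros of $P_1$ are $0$ and $\pm r^je_1$, $j\in\mathbb Z$. By (3.4), the zero nearest to $\zeta e_1/(1+c_0)$ is $e_1$. So Lemma 3 applies with $u^\circ=\zeta e_1$ and $y^\circ=e_1$. Fix $\tau,\varepsilon,B$, and a power $t_0\ge t_*$ of $r$. Put $t_n=t_0r^n$.

**Step 2: The initial law.** The covariance of $\bar\Gamma$ and $\Gamma_n$ is $O(q^n)$, so $\mathbf E[|\bar\Gamma|^2\mid\Gamma_n=x]\le C(1+q^{2n}|x|^2)$. Since $qr<1$, there is $R$ such that

$$\chi_n(x):=\mathbf P(|\bar\Gamma|\le R\mid\Gamma_n=x)\ge\tfrac12\qquad\text{for all }n\ge0,\ |x|\le3t_n .$$

Let $Z_0=\zeta(t_0e_1,t_{-1}e_1)+\bar\Gamma$, conditioned on $|\bar\Gamma|\le R$. Then $X_n=\mu_n+\Gamma_n$ has density proportional to $\chi_n(x-\mu_n)e^{-|x-\mu_n|^2/2\Sigma}$.

**Step 3: Induction.** Suppose $|m_k-t_ke_1|\le\varepsilon t_k$ for $k<n$. Then

$$|\mu_n-\zeta t_ne_1|=\Big|\lambda\sum_{k=1}^nh_k(m_{n-k}-t_{n-k}e_1)\Big|\le\tau t_n .$$

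After the substitution $x=t_ny$, Lemma 3 gives $|m_n-t_ne_1|\le\varepsilon t_n$. So this holds for all $n$, and Lemma 2 gives the claim. ∎

**Proposition 3 (Robust oscillation).** *Let $\lambda>2\gamma$. There are an admissible objective, a $W_2$-ball of initial laws and $\sigma_1=\sigma_1(\gamma,\lambda,d)>0$ with the following property. For $0\le\sigma\le\sigma_1$, every solution starting in the ball is bounded and its consensus point does not converge.*

*Proof.* By scaling, assume $\delta=1$. The weight $w$ constructed below does not depend on $\alpha$.

**Step 1: The wells.** Let $\theta=2\pi/K$. By (3.3), $\psi=-\arg\zeta(e^{i\theta})$ lies in $(0,\theta/2)$ for large $K$. Fix $\phi\in(\psi,\theta/2)$. The response of (3.1) to $y_n=\cos(n\theta+\phi)$ is

$$u_n=|\zeta(e^{i\theta})|\cos(n\theta+\phi-\psi).$$

For every $\phi'\in(0,\theta/2)$ the $K$ numbers $\cos(n\theta+\phi')$ are distinct, so their order does not depend on $\phi'$. Hence $(y_n)$ and $(u_n)$ are ordered in the same way.

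Listed in this order, the affine functions $u\mapsto(y_l-u)^2+c_l-u^2$ have strictly decreasing slopes. Choose the $c_l$ successively so that consecutive functions cross strictly between the corresponding points $u_l$. Then $l\mapsto(y_l-u_n)^2+c_l$ is minimal only at $l=n$. After a small perturbation and a common shift, one $c_l$ is zero and the others are positive.

Let $P_0\ge0$ be bounded and Lipschitz with $P_0(y_le_1)=c_l$, and let $P_1(y)=\min_l|y-y_le_1|^2$. Apply Lemma 3 to the $K$ pairs $(u_ne_1,y_ne_1)$, with common $\tau,\varepsilon,B,t$. The objective $\mathcal E(x)=t^2(P_0+BP_1)(x/t)/(2\alpha\Sigma)$ is admissible, and

$$|\mu-tu_ne_1|\le\tau t\quad\Longrightarrow\quad|x^\alpha[\mathcal N(\mu,\Sigma I)]-ty_ne_1|\le\varepsilon t.\tag{3.5}$$

**Step 2: Induction.** Let $\sigma\le\sigma_1$ and $\|Z_0-t(u_0e_1,u_{-1}e_1)-\bar\Gamma\|\le\sigma_1$. Suppose $|m_k-ty_ke_1|\le2\varepsilon t$ for $k<n$. By Lemma 1, $\|X_k\|\le C$ for $k\le n$, with $C$ independent of $n$ and of small $\sigma_1$. Then (2.1) gives

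$$\|X_n-\bar\mu_n-\Gamma_n\|\le C\sigma_1,\qquad\bar\mu_n:=tu_ne_1+\lambda\sum_{k=1}^nh_k(m_{n-k}-ty_{n-k}e_1).$$

The point $\bar\mu_n$ satisfies the hypothesis of (3.5). The functions $w,xw$ are Lipschitz and $\mathbf Ew(\bar\mu_n+\Gamma_n)$ is bounded below. So $|m_n-ty_ne_1|\le2\varepsilon t$ if $\sigma_1$ is small. Thus $m_n$ follows the cycle $ty_ne_1$ forever. ∎

## 4 Multiplicative noise: global bounds via the Laplace principle

The explosion above is possible because a distant Gaussian swarm has almost no mass near $x^\star$. Multiplicative noise prevents this, since the noise amplitude of a particle can grow geometrically at polynomial cost in probability.

In this section (S) holds, $\sigma>0$, and we translate so that $x^\star=0$. Unless indicated, constants depend only on $\gamma,\lambda,\sigma,d$ and $\mathcal E$. Put

$$R_n=\max\{1,\delta,\|Z_n\|,|m_n|,|m_{n-1}|\}.$$

By Lemma 2, $1+\delta+\|Z_n\|$ grows by at most a constant factor per step. So there is a constant $L\ge2$ such that every solution has $R_n\le\delta L^n$ for all large $n$.

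**Lemma 4.** *There are $c,p>0$ such that, whenever $n\ge1$ and $R_n\le\delta L^n$, the density of $\rho_{n+1}$ is at least $cR_n^{-d}(\delta/R_n)^p$ on $B(0,1)$.*

*Proof.* Given the past, $X_{k+1}-m_{k+1}$ is Gaussian with covariance $S_k^2I$. Among balls of a given radius, the centered one has the largest Gaussian measure. Hence $S_{k+1}\ge LS_k$ has conditional probability at least $p_0=\mathbf P(|\xi|\ge L/\sigma)$.

Let $j\le n$ be the least positive integer with $\delta L^j\ge R_n$. The event that $S_{k+1}\ge LS_k$ for $n-j\le k<n$ has probability at least

$$\beta:=p_0^j\ge p_0(\delta/R_n)^{\log_L(1/p_0)}.$$

Since $\mathbf ES_n^2\le CR_n^2$, its intersection with $\{S_n\le C'R_n\beta^{-1/2}\}$ has probability at least $\beta/2$.

On this intersection $S_n\ge\max\{R_n,S_{n-1}\}$. So $1$, $|m_n|$, $|X_n|$ and $|X_{n-1}|$ are all at most $(1+1/\sigma)S_n$. The conditional density of $X_{n+1}$ on $B(0,1)$ is therefore at least $cS_n^{-d}$. Averaging gives the lower bound $c\beta^{1+d/2}R_n^{-d}$. ∎

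**Theorem 1.** *Assume (S) and $\sigma>0$. Let $\mathcal E$ be admissible, and put $\eta=\alpha^{-1}\log(2+\alpha+\delta^{-1})$.*

1. *Every solution is bounded, and $\limsup_n\|Z_n\|$ has a bound independent of $f_0$.*
2. *If $\delta,\eta\le1$, then $\limsup_n\mathbf E\big[|X_n-x^\star|^2+|V_n|^2\big]\le C(\delta^2+\eta^{2\nu})$ for every $f_0$.*
3. *If $\delta\le1$ and $\alpha\ge\alpha_0(\gamma,\lambda,\sigma,\delta,d,\mathcal E)$, there is a unique stationary law. Every solution converges to it geometrically in $W_2$.*

*Proof.* **Step 1: Boundedness.** Since $\mathcal E(x)\le C|x|$ on $B(0,1)$, we have $\int_{B(0,1)}w\ge c(1+\alpha)^{-d}$. For large $n$, Lemmas 2 and 4 give

$$c|m_{n+1}|^2-C\le\int\mathcal E\,d\tilde\rho_{n+1}\le C\eta\,(1+\log R_n).\tag{4.1}$$

By Lemma 1, $R_n\le C(1+\delta+\|Z_0\|+\max_{k\le n}|m_k|)$. The logarithm is sublinear, so $(m_n)$ is bounded. Let $M=\limsup|m_n|$. Lemma 1 now gives $\limsup\|Z_n\|\le C(\delta+M)$, and hence

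$$M^2\le C+C\eta\,(1+\log(1+\delta+M)).$$

This proves (1).

**Step 2: Accuracy.** If $\delta,\eta\le1$, then $M\le C$, and (4.1) gives $\limsup\int\mathcal E\,d\tilde\rho_n\le C\eta$. Assumption 1 and Jensen's inequality give $M\le C\eta^\nu$. This proves (2).

**Step 3: Contraction.** Drive two solutions by the same noise, and identify $\rho_n,\rho_n'$ with their densities. A Gaussian density with standard deviation at least $\delta$ is uniformly Lipschitz in its mean and standard deviation. Thus

$$\sup|\rho_{n+1}-\rho'_{n+1}|\le C_\delta\Delta_n,\qquad\Delta_n:=\|Z_n-Z_n'\|+|m_n-m_n'| .$$

For large $n$, Step 2 and Lemma 4 give $\rho_{n+1}\ge c_\delta$ on $B(0,1)$. Therefore

$$|m_{n+1}-m'_{n+1}|=\frac{\big|\int(x-m'_{n+1})\,w\,(\rho_{n+1}-\rho'_{n+1})\big|}{\int w\rho_{n+1}}\le\epsilon_\alpha\Delta_n,\qquad\epsilon_\alpha:=C_\delta\frac{\int(|x|+\eta^\nu)w}{\int_{B(0,1)}w}.$$

By the Laplace principle, $\epsilon_\alpha\to0$ as $\alpha\to\infty$.

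Let $T_n=q^n\|Z_0-Z_0'\|^2+\sum_{k\le n}q^{n-k}|m_k-m_k'|^2$. Lemma 1 gives $\Delta_n^2\le CT_n$, so $T_{n+1}\le(q+C\epsilon_\alpha^2)T_n$ for large $n$. For large $\alpha$, any two solutions thus approach each other geometrically. Applied to the initial laws $f_0$ and $f_1$, this shows that $(f_n)$ is Cauchy. The limit is stationary because the update is $W_2$-continuous. ∎

## 5 Periodic solutions via the tail of the swarm

In this section (S) holds, $\sigma>0$ and $\delta\ge0$. We prescribe a periodic attractor, take the periodic law that it generates, and look for a weight $w$ that reproduces the attractor. This condition is linear in $w$. The difficulty is that $w$ must be positive.

The guiding idea is that a moving attractor injects mass into the tail, and this mass reaches distance $r$ after about $\log r$ steps. Distant wells therefore exert a delayed force, whose phase can be chosen by placing them.

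From now on the attractor is $m_ne_1$ with $m_n\in\mathbb R$. The relative position $Y_n=X_n-m_ne_1$ satisfies

$$Y_{n+1}=aY_n-\omega Y_{n-1}+b_ne_1+(\delta+\sigma|Y_n|)\xi_n,\qquad b_n=(1+\omega)m_n-\omega m_{n-1}-m_{n+1}.\tag{5.1}$$

We redefine the state as $Z_n=(Y_n,Y_{n-1})$ if $\omega\ne0$, and $Z_n=Y_n$ if $\omega=0$. For a state $z$, we write $y$ for its $Y_n$-component and $y_1$ for the first coordinate of $y$.

For bounded $(b_n)_{n\in\mathbb Z}$, Lemma 1 shows that the solutions started from $0$ in the remote past converge in $L^2$. We call the limit the *two-sided solution*. It depends continuously on $(b,\delta)$, and its law is periodic if $b$ is. Its law is also invariant under the reflection $x\mapsto(x_1,-x_2,\dots,-x_d)$.

### 5.1 The transfer operator

Let $Q_{b,\delta}$, with $b=(b_0,b_1,b_2)$, be the three-step transition kernel of (5.1), and let $Q=Q_{0,0}$. The next lemma is proved in Appendix A.

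**Lemma 5.** *For $z\ne0$, the measure $Q(z,\cdot)$ has full support. Let $\varphi$ be measurable with $|\varphi(z)|\le|z|^p$, where $p$ ranges over a compact subset of $[1,\infty)$. If $|z|=1$ and $|z-z'|,|b|,\delta\le\varepsilon\le1$, then*

$$|Q_{b,\delta}\varphi(z')-Q\varphi(z)|\le C\varepsilon^{1/8}.\tag{5.2}$$

*For $(b,\delta)$ in a bounded set and all $z$,*

$$|(Q_{b,\delta}-Q)\varphi(z)|\le C(1+|z|)^{p-1/8}.\tag{5.3}$$

Let $\mathbb S$ be the unit sphere of the state space. For $\operatorname{Re}s>1$, identify $\varphi\in C(\mathbb S)$ with the homogeneous function $|z|^s\varphi(z/|z|)$. Since $Q$ commutes with dilations, it defines an operator $Q_s$ on $C(\mathbb S)$, holomorphic in $s$.

**Lemma 6.** *There are $\kappa>2$, an open disc $\mathbb D\subset\{\operatorname{Re}s>2\}$ with center $\kappa$ and radius less than $\frac18$, and holomorphic families $\Lambda(s)\in\mathbb C$, $g_s\in C(\mathbb S)$, $\ell_s\in C(\mathbb S)^*$ on $\mathbb D$, with the following properties.*

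1. *$Q_sg_s=\Lambda(s)g_s$, the function $\Lambda$ is injective, and $\Lambda(\kappa)=1$. For real $s$ we have $g_s>0$, and $\Lambda(s)<1$ if $s<\kappa$.*
2. *$g_s$ is even, $\ell_s$ vanishes on odd functions, and $\ell_s(|y_1|^s)\ne0$.*
3. *For real $\vartheta$, the operator $(e^{i\vartheta}-Q_s)^{-1}-\dfrac{g_s\otimes\ell_s}{e^{i\vartheta}-\Lambda(s)}$ extends holomorphically to $\mathbb D$.*
4. *Two-sided solutions, and solutions started at $0$, have moments of every order $p<\kappa$. These are bounded uniformly in time and for $(b,\delta)$ in bounded sets.*

*Proof.* By (5.2) and the Arzelà–Ascoli theorem, $Q_s$ is compact. For real $s$, it maps nonzero nonnegative functions to strictly positive ones. For such an operator, the Krein–Rutman theorem [9, §19] states that the spectral radius $\Lambda(s)$ is an algebraically simple eigenvalue, with positive eigenfunction and eigenfunctional, and that the rest of the spectrum has smaller modulus.

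By Hölder's inequality, $\Lambda(s)=\lim_n(\sup_{z\in\mathbb S}Q^n|\cdot|^s(z))^{1/n}$ is log-convex. Lemma 1 gives $\Lambda(2)<1$. By Lemma 5,

$$\Lambda(s)\ge2^s\inf_{z\in\mathbb S}Q(z,\{|\cdot|>2\})\longrightarrow\infty .$$

So there is a unique $\kappa>2$ with $\Lambda(\kappa)=1$.

An isolated simple eigenvalue and its projection $\Pi_s$ extend holomorphically [16, Chapter VII]. By convexity, $\Lambda'(\kappa)>0$. On a small disc, $\Lambda$ is therefore injective and the rest of the spectrum stays inside the open unit disc. Put $g_s=\Pi_s1$ and $\Pi_s=g_s\otimes\ell_s$. This gives (1) and (3).

The projection commutes with $z\mapsto-z$, so $g_s$ and $\ell_s$ are even. Also $\ell_\kappa(|y_1|^\kappa)=\ell_\kappa(Q_\kappa|y_1|^\kappa)>0$. Shrinking the disc gives (2).

Finally, for real $s<\kappa$ in $\mathbb D$, (5.3) gives $Q_{b,\delta}g_s\le\frac{1+\Lambda(s)}2g_s+C$. Iteration and Fatou's lemma give (4). ∎

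### 5.2 Tail response to a moving attractor

We first treat an attractor that moves at constant speed. For $\beta\in\mathbb R$, let $Q^\beta$ be the three-step kernel with $b_n\equiv\beta$ and $\delta=0$. Let $\pi_\beta$ be the law of the corresponding two-sided solution.

**Lemma 7.** *There is $c_\star>0$ such that $\int(Q^\beta-Q)g_\kappa\,d\pi_\beta=c_\star|\beta|^\kappa$ for all $\beta$.*

*Proof.* The integral exists by (5.3) and Lemma 6(4). It has the stated form by dilation and evenness. It remains to prove positivity for $\beta=1$.

Start the chain at $0$. Since $Qg_\kappa=g_\kappa$, uniform integrability gives

$$\frac1n\mathbf Eg_\kappa(Z_{3n})=\frac1n\sum_{k<n}\mathbf E(Q^1-Q)g_\kappa(Z_{3k})\longrightarrow c_\star .$$

Fix a real $s<\kappa$ in $\mathbb D$, and put $u=g_\kappa-g_s$. By (5.3),

$$Q^1u-u\ge(1-\Lambda(s))g_s-C(1+|z|)^{\kappa-1/8}.$$

Since $s>\kappa-\frac18$, this is nonnegative outside a ball $B$ centered at $0$.

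Let $v=(u-\sup_Bu)_+$, so that $0\le v\le g_\kappa$. Then $Q^1v\ge v$ everywhere, by Jensen's inequality outside $B$ and trivially on $B$. The inequality is strict on $B\cap\{y\ne0\}$, because $Q^1(z,\cdot)$ has full support when $y\ne0$.

Since $Y\equiv0$ does not solve (5.1) with $b\equiv1$, we have $\pi_1\{y\ne0\}>0$. So $\pi_1=\pi_1Q^1$ has full support. Therefore

$$c_\star\ge\liminf_n\frac1n\sum_{k<n}\mathbf E(Q^1v-v)(Z_{3k})\ge\int(Q^1v-v)\,d\pi_1>0 .\qquad∎$$

Now let $K$ be large and not divisible by $3$, and put $\theta=2\pi/K$. Identify real $K$-periodic sequences with $\mathbb R^K$, and set

$$\hat c_j=\frac1K\sum_{n=0}^{K-1}c_ne^{-ijn\theta},\qquad\mathcal V=\{c\in\mathbb R^K:\ \hat c_j=0\text{ unless }j\equiv0,\pm1,\pm2 \pmod K\}.$$

For $m\in\mathbb R^K$, let $Z_n$ be the two-sided solution of (5.1), and let $Q^{(n)}$ be its kernel from time $n$ to time $n+3$. For $\varphi\in C(\mathbb S)$, extended with degree $s$, define

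$$\Xi_j(s)\varphi=\frac1K\sum_{n=0}^{K-1}e^{-ijn\theta}\,\mathbf E\big[(Q^{(n)}-Q)\varphi(Z_n)\big].$$

By (5.3) and Lemma 6(4), $\Xi_j$ is holomorphic on all of $\mathbb D$. For $|j|\le2$, let $s_j\in\mathbb D$ solve $\Lambda(s_j)=e^{3ij\theta}$, and put

$$A_j(m)=\Xi_j(s_j)\,g_{s_j}.$$

This number measures how strongly the attractor excites the tail at frequency $j\theta$. By dominated convergence, $(Q_{b,\delta}-Q)g_s(z)$ is jointly continuous in $(b,\delta,s,z)$. Together with the same moment bounds, this shows that $A_j$ is continuous in $m$.

**Lemma 8.** *If $K$ is large and $0\le\delta\le1/K$, there is $m^0\in\mathcal V$ with $\hat m^0_1\ne0$ and $A_j(m^0)\ne0$ for all $|j|\le2$.*

*Proof.* **Step 1: The speed profile.** Let $\beta(t)=\cos t+\epsilon\cos2t$ and $J_j=\int_0^{2\pi}|\beta(t)|^\kappa\cos(jt)\,dt$. Clearly $J_0>0$. At $\epsilon=0$ we have $J_2>0$, since $|\cos t|^\kappa$ is a strictly increasing function of $\cos2t$. At $\epsilon=0$ we also have $J_1=0$ and $\partial_\epsilon J_1=\kappa J_2>0$. Fix a small $\epsilon>0$ for which $J_0,J_1,J_2>0$.

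The map $m\mapsto b$ in (5.1) has Fourier multiplier

$$(1-e^{ij\theta})(1-\omega e^{-ij\theta}),\tag{5.4}$$

which vanishes only for $j\equiv0$. So some $m^0\in\mathcal V$, with $\hat m_1^0\ne0$, gives $b_n=\beta(n\theta)$.

**Step 2: The slow limit.** We have $|b_k-b_n|\le C|k-n|/K$. By Lemma 1, the law of $Z_n$ is within $C/K$ of $\pi_{\beta(n\theta)}$ in $W_2$, uniformly in $n$. As $K\to\infty$ we have $s_j\to\kappa$, so

$$(Q^{(n)}-Q)g_{s_j}-(Q^{\beta(n\theta)}-Q)g_\kappa\longrightarrow0$$

locally uniformly in $z$ and uniformly in $n$. Both terms are bounded by $C(1+|z|)^{\kappa-1/16}$, which is uniformly integrable by Lemma 6(4). By Lemma 7, $A_j(m^0)$ is a Riemann sum up to an error $o(1)$, and

$$A_j(m^0)\longrightarrow\frac{c_\star}{2\pi}\int_0^{2\pi}|\beta(t)|^\kappa e^{-ijt}\,dt=\frac{c_\star J_{|j|}}{2\pi}>0 .\qquad∎$$

### 5.3 Construction of the objective

Let $\mathcal W$ be the convex cone of nonnegative functions in $C_c^\infty(\mathbb R^d)$ that are invariant under $x\mapsto(x_1,-x_2,\dots,-x_d)$. For $m\in\mathbb R^K$, let $\rho_n$ be the law of $m_ne_1+Y_n$. Define $\mathcal R(m,w)\in\mathbb R^K$ by

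$$\mathcal R(m,w)_n=\int(x_1-m_n)\,w(x)\,\rho_n(dx).$$

For a positive weight with the same symmetry, $\mathcal R(m,w)=0$ means exactly that $x^\alpha[\rho_n]=m_ne_1$ for all $n$. The key step is that nonnegative weights can produce every low-frequency force, of either sign.

**Proposition 4.** *If $A_j(m)\ne0$ for $|j|\le2$, then $\mathcal V$ is contained in the closure of the cone $\mathcal R(m,\mathcal W)$.*

*Proof.* **Step 1: Duality.** Let $c\in\mathbb R^K$ satisfy $\langle c,\mathcal R(m,w)\rangle\ge0$ for all $w\in\mathcal W$. By the separation theorem, it suffices to show that $\hat c_j=0$ for $|j|\le2$. The finite measure

$$\Psi(dx)=\frac1K\sum_nc_n(x_1-m_n)\rho_n(dx)$$

is invariant under the reflection, so the hypothesis on $c$ says that $\Psi\ge0$. For $2<\operatorname{Re}s<\kappa$, define

$$I_+(s)=\int|x_1|^{s-1}\,d\Psi,\qquad I_-(s)=\int\operatorname{sgn}(x_1)|x_1|^{s-1}\,d\Psi .$$

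**Step 2: Meromorphic continuation.** For $s\in\mathbb D$ with $\operatorname{Re}s<\kappa$, and $\varphi$ homogeneous of degree $s$, let

$$M_j(s)\varphi=\frac1K\sum_ne^{-ijn\theta}\,\mathbf E\varphi(Z_n).$$

The identity $\mathbf E\varphi(Z_{n+3})=\mathbf EQ^{(n)}\varphi(Z_n)$ gives $M_j(s)(e^{3ij\theta}-Q_s)=\Xi_j(s)$. Write $\simeq$ for equality up to a function holomorphic on $\mathbb D$. By Lemma 6(3),

$$M_j(s)\simeq\frac{\Xi_j(s)g_s}{e^{3ij\theta}-\Lambda(s)}\;\ell_s .$$

In the $n$-th term of $I_\pm$ we have $x_1=y_1+m_n$. Replacing $x_1$ by $y_1$ in the test function changes the integrand by $O((1+|y_1|)^{\operatorname{Re}s-1})$. By Lemma 6(4), the expectation of this change is holomorphic on $\mathbb D$. The new integrands are $y_1|y_1|^{s-1}$ for $I_+$ and $|y_1|^s$ for $I_-$. The first is odd, so $\ell_s$ annihilates it. Hence

$$I_+(s)\simeq0,\qquad I_-(s)\simeq\ell_s(|y_1|^s)\sum_{j\bmod K}\hat c_{-j}\,\frac{\Xi_j(s)g_s}{e^{3ij\theta}-\Lambda(s)}.\tag{5.5}$$

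**Step 3: Positivity excludes the poles.** Landau's theorem [23, Chapter II, Theorem 5b] states that the Laplace transform of a nonnegative measure is singular at its abscissa of convergence, when that is finite. Apply it to the part of $I_+$ over $|x_1|\ge1$, in the variable $\log|x_1|$. Since $I_+$ extends holomorphically to $\mathbb D$, its defining integral converges for every real $s\in\mathbb D$.

The integral defining $I_-$ is dominated by that of $I_+(\operatorname{Re}s)$. So $I_-$ is holomorphic on $\mathbb D$ as well.

Since $3\nmid K$, the numbers $e^{3ij\theta}$, $j\bmod K$, are distinct. At $s=s_j$, only the $j$-th term in (5.5) can be singular. It has a pole unless

$$\hat c_{-j}\;\ell_{s_j}(|y_1|^{s_j})\;A_j(m)=0 .$$

The last two factors are nonzero, so $\hat c_{-j}=0$ for $|j|\le2$. ∎

**Theorem 2 (Periodic solutions).** *Assume (S), and let $\sigma>0$, $\delta\ge0$ and $\alpha>0$. For every sufficiently large $K$ not divisible by $3$, there are an admissible objective $\mathcal E\in C^\infty(\mathbb R^d)$ and a solution of (1.1) with $f_{n+K}=f_n$ whose consensus point has minimal period $K$. The objective equals a multiple of $|x-x^\star|^2$ outside a compact set.*

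*Proof.* By scaling, assume $\delta\in\{0,1/K\}$. Take $m^0$ from Lemma 8.

**Step 1: High frequencies.** The constant weight gives $\mathcal R(m,1)_n=\mathbf E\langle Y_n,e_1\rangle=:(\mathsf Lm)_n$. By (5.1), $\mathsf L$ is linear, with multiplier (5.4) divided by $e^{ij\theta}-a+\omega e^{-ij\theta}$. This denominator does not vanish for $(\gamma,\lambda)\in\mathcal T$. So $\mathsf L$ preserves $\mathcal V$ and is invertible on $\mathcal V^\perp$. Hence

$$T:\mathcal V^\perp\times\mathcal V\to\mathbb R^K,\qquad T(u,v)=\mathsf Lu+v,$$

is an isomorphism.

Let $\mathcal B$ be a closed ball about $0$ in $\mathcal V^\perp\times\mathcal V$, so small that $A_j(m^0+u)\ne0$ on it for $|j|\le2$. For $(u,v)\in\mathcal B$ and $m=m^0+u$,

$$T(u,v)=\mathcal R(m,1)+(v-\mathsf Lm^0).$$

The first term is a limit of $\mathcal R(m,w)$ over cutoff functions $w\in\mathcal W$. The second lies in $\mathcal V$. By Proposition 4, $T(u,v)$ lies in the closure of $\mathcal R(m,\mathcal W)$.

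**Step 2: A continuous family of weights.** Fix $\varepsilon>0$ such that $2\varepsilon\|T^{-1}\|$ is less than the radius of $\mathcal B$. For each $(u,v)\in\mathcal B$, some $w\in\mathcal W$ satisfies

$$|\mathcal R(m^0+u,w)-T(u,v)|<\varepsilon .\tag{5.6}$$

By continuity, the same $w$ works near $(u,v)$. Take a finite subcover with weights $w_i$, and a subordinate partition of unity $\chi_i$. Since $\mathcal R$ is linear in $w$, the weight $w_{u,v}=\sum_i\chi_i(u,v)w_i$ satisfies (5.6) on all of $\mathcal B$.

**Step 3: The global minimizer.** Let $\mathcal K$ be a compact set containing the supports of the $w_i$, and let $M=1+2\max_i\sup w_i$. Choose $x^\star$ on the $e_1$-axis and put

$$\bar w_{u,v}=w_{u,v}+Me^{-|x-x^\star|^2}.$$

The second moments of the $\rho_n$ are bounded uniformly on $\mathcal B$. For $|x^\star|$ large, the added term therefore changes $\mathcal R$ by less than $\varepsilon$, and $\bar w_{u,v}\le\frac34M$ on $\mathcal K$.

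The function $\mathcal E=-\alpha^{-1}\log(\bar w_{u,v}/M)$ is then smooth, positive on $\mathcal K$, and equal to $|x-x^\star|^2/\alpha$ off $\mathcal K$. So it is admissible.

**Step 4: Fixed point.** The continuous map

$$(u,v)\longmapsto(u,v)-T^{-1}\mathcal R(m^0+u,\bar w_{u,v})$$

takes values of norm at most $2\varepsilon\|T^{-1}\|$. It thus maps $\mathcal B$ into itself, and has a fixed point by Brouwer's theorem.

At that point $m=m^0+u$ satisfies $\mathcal R(m,\bar w_{u,v})=0$. So $X_n=m_ne_1+Y_n$ is a $K$-periodic solution of (1.1) in law. Its consensus point has minimal period $K$, because $\hat m_1=\hat m_1^0\ne0$. ∎

**Remark 1 (Consensus formation).** For $\delta=0$, Theorem 2 concerns the usual time-discrete mean-field PSO and CBO dynamics with isotropic noise. It shows that no positive bound on $\sigma$ independent of the objective can guarantee consensus from every initial law. This may be compared with the objective-dependent conditions used in continuous time in [6, 14].

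### 5.4 The complete classification

**Theorem 3.** *Let $d\ge1$, $\sigma\ge0$ and $\delta,\alpha>0$. If (S) fails, no solution of (1.1) is bounded. If (S) holds, then*

$$\mathrm{(B)}\iff\sigma>0\ \text{ or }\ \lambda\le2\gamma,\qquad\qquad\mathrm{(C)}\iff\sigma=0\ \text{ and }\ \lambda\le2\gamma .$$

*Proof.* The first claim is Lemma 1(1). For $\sigma=0$, combine Propositions 1, 2 and 3. For $\sigma>0$, (B) holds by Theorem 1 and (C) fails by Theorem 2. ∎

## A Proofs of auxiliary lemmas

*Proof of Lemma 1.* The noise terms in (2.1) are orthogonal to each other and to the initial data. Hence

$$\operatorname{Var}X_n\ge d\sum_{k=1}^nh_k^2\,(\delta^2+\sigma^2\operatorname{Var}X_{n-k}).$$

If $l=\liminf\operatorname{Var}X_n$ is finite, Fatou's lemma gives $l\ge dH(\delta^2+\sigma^2l)$. This forces (S), and proves (1).

For (2), choose $\epsilon>0$ and $q<1$ such that $|h_k|\le Cq^k$ and

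$$\vartheta:=(1+\epsilon)\,d\sigma^2\sum_kh_k^2q^{-k}<1 .$$

Use the same orthogonality, the Cauchy–Schwarz inequality, and $s_k^2\le(1+\epsilon)\sigma^2|D_k|^2+(1+1/\epsilon)t_k^2$. Then $N_n=q^{-n}\|D_n\|^2$ satisfies

$$N_n\le C\|(D_0,D_{-1})\|^2+C\sum_{k<n}q^{-k}(|u_k|^2+t_k^2)+\vartheta\max_{0\le k<n}N_k .$$

The sum of the first two terms is nondecreasing in $n$. So $N_n$ is at most $(1-\vartheta)^{-1}$ times that sum. ∎

*Proof of Lemma 3.* Write $J_u(y)=|y-u|^2+P_0(y)+BP_1(y)$. The set $\{P_1=0\}\setminus\{y^\circ\}$ is closed and $J_u$ is coercive. So for some $\tau$, the point $y^\circ$ remains the unique minimizer of $J_u$ on $\{P_1=0\}$ whenever $|u-u^\circ|\le\tau$.

We claim that there is $\beta>0$ such that, for all large $B$,

$$J_u(y)\ge J_u(y^\circ)+\beta\qquad\text{if }|u-u^\circ|\le\tau\text{ and }|y-y^\circ|\ge\varepsilon/2 .$$

Otherwise, counterexamples with $B\to\infty$ and $\beta\to0$ would stay bounded and accumulate at a second minimizer in $\{P_1=0\}$.

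Fix such a $B$. On a small ball about $y^\circ$, independent of $u$, we have $J_u\le J_u(y^\circ)+\beta/2$ and $\chi\ge\frac12$. Since also $J_u\ge|y-u|^2$, the region $|y-y^\circ|\ge\varepsilon/2$ contributes $O(e^{-ct^2})$ to the mean of $|y-y^\circ|$. This bound is uniform in $u$ and $\chi$. ∎

*Proof of Lemma 5.* **Step 1: Negative moments.** For $u\in\mathbb R^d$ and $s\ge0$, not both zero,

$$\mathbf E|u+s\xi|^{-1/2}\le C(|u|+s)^{-1/2}.$$

Indeed, normalize $|u|+s=1$ and project on a line containing $u$. The resulting law has uniformly bounded density on $[-\frac14,\frac14]$.

Let $Y$ be the chain with $b=0$ and $\delta=0$, started at $z\in\mathbb S$. By our choice of state space, $|aY_0-\omega Y_{-1}|+\sigma|Y_0|\ge c$. Hence

$$\mathbf E|Y_1|^{-1/2}\le C,\qquad\mathbf E|Y_2|^{-1/2}\le C\,\mathbf E|Y_1|^{-1/2}\le C .$$

In particular $Y_1,Y_2\ne0$ almost surely. The second and third steps are thus nondegenerate Gaussian steps, and $Q(z,\cdot)$ has full support.

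**Step 2: Coupling.** Let $Y'$ be the chain with parameters $(b,\delta)$, started at $z'$. Use the same noise in the first step, so that $|Y_1-Y_1'|\le\Delta:=C\varepsilon(1+|\xi_0|)$. In the second and third steps use maximal couplings.

The total variation distance between $\mathcal N(u,s^2I)$ and $\mathcal N(u',s'^2I)$ is at most $C(|u-u'|+|s-s'|)/s$. So the second step fails to give $Y_2=Y_2'$ with conditional probability at most $C\Delta/|Y_1|$. If it succeeds, the third step fails with conditional probability at most $C\Delta/|Y_2|$. Using $\min\{1,x\}\le x^{1/4}$ and the Cauchy–Schwarz inequality,

$$\mathbf P(Z_3\ne Z_3')\le C\,\mathbf E\big[\Delta^{1/4}(|Y_1|^{-1/4}+|Y_2|^{-1/4})\big]\le C\varepsilon^{1/4}.$$

Both $Z_3$ and $Z_3'$ have uniformly bounded moments of order $2p$. A second application of the Cauchy–Schwarz inequality gives (5.2).

For large $|z|$, dilating by $1/|z|$ and taking $\varepsilon=C/|z|$ gives (5.3). For bounded $z$, (5.3) follows from the moment bound. ∎
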